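\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath,amssymb}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\def\RR{\mathbb{R}}
\def\II{\mathbb{I}}
\def\EE{\mathsf{E}}
\def\QQ{\mathsf{Q}}
\def\bX{{\bf X}}
\def\bY{{\bf Y}}
\def\bA{{\bf A}}
\def\bT{{\bf T}}
\def\bE{{\bf E}}
\def\bG{{\bf G}}
\def\bF{{\bf F}}
\def\cV{{\cal V}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The duality gap in constrained optimal impulse control:\\ exact limit for vanishing discount}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}. For a deterministic system under impulse control with $J$ constraints on discounted costs, convex programming yields an optimal lottery over $J+1$ trajectories. We determine what a single trajectory can achieve when the discount rate $\alpha$ is small. We assume compactness, continuity, controllability and a Slater condition, and that waiting forever is not optimal in the long run. Then the optimal values with and without randomization both have the form $v/\alpha+\mbox{const}+o(1)$, and we identify the two constants. Their difference is the limit of the duality gap of the non-randomized problem. In both problems at most $J+1$ stationary regimes are needed. A lottery reaches each of them directly from the initial state. A single trajectory visits them in turn, which leads to a minimum latency problem. For a unique Lagrange multiplier we obtain a necessary and sufficient condition for the gap to vanish, and a sharp bound on its limit.

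\section{Introduction}\label{sec1}
We study a deterministic (semi)flow controlled by impulses. One total discounted cost is to be minimized, and $J$ others must stay within given budgets. Our question is how well this can be done with a single trajectory, that is, with a pure strategy.

The starting point is the paper of Piunovskiy and Zhang \cite{PZ}, which continues \cite{PZlp,PZext}. They pass to convex programs in occupation measures, prove that these have no duality gap, and obtain an optimal strategy as a mixture of $J+1$ deterministic stationary strategies. The system has no noise of its own, so the constraints hold only on average over the decision maker's lottery. The trajectory actually drawn may exceed a budget by an amount comparable to the budget itself. If the budgets have to be met, one must solve the problem in pure strategies, which is not convex. The value found in \cite{PZ} is the Lagrangian lower bound for this problem, and the difference between the two values is its duality gap. The optimal strategy for the fluid queue solved in \cite{PZ} happens to be pure. We shall see that a gap appears when such a queue has several modes of operation.

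The aim of this paper is to compute the gap for small discount rates $\alpha$. Let the budgets be $d_j/\alpha$, so that $d_j$ is an allowance per unit of time. Theorem \ref{t1} states that the optimal values over randomized and over pure strategies satisfy
$$val_r(\alpha)=\frac{v}{\alpha}+U_r+o(1),\qquad val_p(\alpha)=\frac{v}{\alpha}+U_p+o(1),$$
and it identifies $U_r$ and $U_p$. No uniqueness, periodicity or hyperbolicity of the long-run optimal regimes is assumed. For almost every $d$ the long-run problem has a unique Lagrange multiplier, and then (Theorem \ref{t2})
$$U_r=\min\sum_{k}\gamma_k\, b(\mu_k),\qquad U_p=\min\sum_{k}\gamma_k\Big(b(\mu_k)+D(\mu_1,\mu_2)+\dots+D(\mu_{k-1},\mu_k)\Big).$$
The minima are over sequences of at most $J+1$ stationary regimes $\mu_k$ which, taken in the proportions $\gamma_k$, solve the long-run problem. Here $b(\mu)$ is the excess cost of going to $\mu$ from the initial state and staying there, and $D(\mu,\mu')$ is the cost of the detour through $\mu$ on the way to $\mu'$. The second formula is a weighted minimum latency (travelling repairman) problem.

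The main difficulty is that a trajectory which follows an ergodic regime for a time of order $1/\alpha$ meets its budgets only up to $o(1/\alpha)$. This error can be much larger than the constant we are looking for. We reduce it to $O(1)$ by splicing a bounded number of pieces of such trajectories. The remainder is repaired at a late time, when a change of regime costs almost nothing. For the lower bound, we record in the occupation measure both the current discount factor and the accumulated excess cost. The limit of such measures lives on a set which is totally preordered by reachability. This order is the only trace that the absence of randomization leaves in the limit.

The closest earlier works, and the ideas taken from them, are the following.
\begin{itemize}
\item Without constraints, the convergence of the centred discounted value is the theorem of Davini, Fathi, Iturriaga and Zavidovique \cite{DFIZ,DFIZd}; see also \cite{CGMQ,NZ}. In that case there is no gap, and our formula for $U_r$ is the constrained counterpart of theirs. We use Mather measures, the Ma\~n\'e potential and static classes from weak KAM theory \cite{Mane,Zav}.
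\item For finite constrained Markov decision processes, the randomized value has a Laurent expansion in the discount parameter \cite{AHK}. Finite mixtures are studied in \cite{FR,PZext}. Randomization is unnecessary in atomless models \cite{DP,FP}, but a deterministic system with a fixed initial state is not atomless.
\item In repeated games, lotteries can be replaced by alternation in time \cite{FM,Sorin}. There, a change of action is free. Bounds on the duality gap in terms of the number of constraints go back to \cite{AE}. For the minimum latency problem see \cite{Blum}.
\item Cutting a long path into a bounded number of pieces to obtain an $O(1)$ error is an idea of Burago \cite{Burago}, used in homogenization in \cite{TY}. Our cuts come from the theorem of Stromquist and Woodall \cite{SW}.
\end{itemize}
To our knowledge, the existence of the limit $U_p$, its form, and the resulting description of the gap are new.

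The model is described in Section \ref{sec2} and restated in terms of paths in Section \ref{sec3}. Section \ref{sec4} collects auxiliary facts. The main results are in Section \ref{sec5}, examples are in Section \ref{sec6}, and the proofs are in Section \ref{sec7}.

Inequalities between vectors are understood coordinatewise, and $|\cdot|$ is the maximum norm. Vectors in $\RR^{J+1}$ are indexed by $0,\dots,J$. We write $\RR_+:=[0,\infty)$, $\mu(f):=\int f\,d\mu$ and $s\wedge t:=\min\{s,t\}$.

\section{Model description}\label{sec2}
The state space $\bX$ and the space of impulses $\bA$ are non-empty Borel subsets of Polish spaces. Between impulses the state moves along a semiflow $\phi:\bX\times\RR_+\to\bX$. An impulse $a$ applied at $x$ sends the state to $l(x,a)$. The running cost rates and the impulse costs are given by
$$C^g=(C^g_0,\dots,C^g_J):\bX\to\RR_+^{J+1},\qquad C^I=(C^I_0,\dots,C^I_J):\bX\times\bA\to\RR_+^{J+1}.$$
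The set $\bT$ of admissible waiting times between impulses is either $[0,\infty]$, as in \cite{PZ}, or a compact subset of $\RR_+$. The choice $\bT=\{1\}$ gives a model in discrete time. The initial state $x_0$ is fixed.

A \emph{pure strategy} is a sequence $\pi=(\theta_n,a_n)_{n\ge0}$ in $\bT\times\bA$. Put $t_0:=0$, $t_{n+1}:=t_n+\theta_n$ and $x_{n+1}:=l(\phi(x_n,\theta_n),a_n)$. For a discount rate $\alpha>0$, the vector of total costs is
$$\cV^\alpha(\pi):=\sum_{n\ge0}e^{-\alpha t_n}\left\{\int_0^{\theta_n}e^{-\alpha t}C^g(\phi(x_n,t))\,dt+e^{-\alpha\theta_n}C^I(\phi(x_n,\theta_n),a_n)\right\}.$$
If $\theta_n=\infty$, the sum ends with this term and its impulse cost is omitted. A \emph{randomized strategy} is a probability measure on the set of pure strategies, and its cost vector is the expectation of $\cV^\alpha$. Since the motion is deterministic, this gives the same cost vectors as the history-dependent strategies of \cite{PZ}.

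Fix $d=(d_1,\dots,d_J)$ and consider the problem
\begin{equation}\label{prob}
\mbox{Minimize } \cV_0^\alpha(\pi)\quad\mbox{subject to}\quad \cV_j^\alpha(\pi)\le d_j/\alpha,\quad j=1,\dots,J.
\end{equation}
Its infimum over pure strategies is denoted by $val_p(\alpha)$, and its infimum over randomized strategies by $val_r(\alpha)$.

The infimum of the Lagrangian is the same over both classes of strategies. The randomized problem is convex, so $val_r(\alpha)$ is the value of the dual problem whenever some strategy with finite costs satisfies the constraints strictly; cf. Theorem 2 of \cite{PZ}. Under Condition \ref{con3} below this is so for all small $\alpha$. Thus $val_p(\alpha)-val_r(\alpha)$ is the duality gap of the problem in pure strategies.

\section{Reformulation in terms of paths}\label{sec3}
\begin{condition}\label{con1}
\begin{itemize}
\item[(a)] $\bA$ is compact, and $\phi$, $l$, $C^g$, $C^I$ are continuous. The function $C^I$ is bounded, and $C^I_0\ge\delta$ for some $\delta>0$.
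\item[(b)] There is a compact set $\bY\subseteq\bX$ containing $x_0$ such that $l(\phi(x,\theta),a)\in\bY$ for all $x\in\bY$, $a\in\bA$ and finite $\theta\in\bT$.
\end{itemize}
\end{condition}
Only the states right after impulses are confined to a compact set, and $C^g$ may be unbounded. Since $\delta>0$, a pure strategy with finite costs applies finitely many impulses in each bounded time interval.

A \emph{step} is an element $e=(x,\theta,a)$ of $\bE:=\bY\times(\bT\setminus\{\infty\})\times\bA$. It leads from $e^-:=x$ to $e^+:=l(\phi(x,\theta),a)$. It has the duration $\theta(e):=\theta$ and the undiscounted cost vector
$$c(e):=\int_0^\theta C^g(\phi(x,t))\,dt+C^I(\phi(x,\theta),a).$$
All these functions of $e$ are continuous. A \emph{path} $P$ is a non-empty sequence of steps, each starting where the previous one ends. Paths are finite unless stated otherwise. The duration $\theta(P)$ and the cost $c(P)$ are the sums over the steps. A \emph{loop} is a path from $x_0$ to $x_0$, and a pure strategy is \emph{periodic} if it repeats one loop forever.

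\begin{condition}[Controllability]\label{con2}
\begin{itemize}
\item[(a)] There is $K_0<\infty$ such that, for all $x,y\in\bY$, some path $P$ from $x$ to $y$ satisfies $\theta(P)\le K_0$ and $|c(P)|\le K_0$.
\item[(b)] Let $e\in\bE$ and $\varepsilon>0$. If $x,y\in\bY$ are close enough to $e^-$ and $e^+$ respectively, then there is a step $e'$ from $x$ to $y$ with $|\theta(e')-\theta(e)|+|c(e')-c(e)|\le\varepsilon$.
\end{itemize}
\end{condition}
Both parts hold in the classical case where the impulse chooses the new state: $\bA=\bY$ and $l(x,a)=a$. Part (b) also holds whenever $\bY$ is finite.

\begin{condition}[Slater condition]\label{con3}
There is a loop $P$ with $\theta(P)>0$ and $c_j(P)<d_j\theta(P)$ for $j=1,\dots,J$.
\end{condition}

The optimal long-run cost rate is
\begin{equation}\label{v}
v:=\inf\left\{\frac{c_0(P)}{\theta(P)}:~P\mbox{ is a loop},~\theta(P)>0,~c_j(P)\le d_j\theta(P)\mbox{ for }j=1,\dots,J\right\}.
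\end{equation}
We measure all costs relative to the rates $\bar d:=(v,d_1,\dots,d_J)$. The \emph{excess} of a path is $z(P):=c(P)-\theta(P)\bar d$. Its \emph{discounted excess} $Z^\alpha(P)$ is its discounted cost vector minus $\bar d\,(1-e^{-\alpha\theta(P)})/\alpha$. For a strategy we put $Z^\alpha(\pi):=\cV^\alpha(\pi)-\bar d/\alpha$, so that the constraints in (\ref{prob}) read $Z^\alpha_j(\pi)\le0$. If $P$ is followed by $P'$, then
\begin{equation}\label{concat}
Z^\alpha(PP')=Z^\alpha(P)+e^{-\alpha\theta(P)}Z^\alpha(P').
\end{equation}

\section{Facts and preliminaries}\label{sec4}
\subsection{Lagrange multipliers of the long-run problem}
For $w\in\RR^{J+1}$ and $\lambda\in\RR^J$ put $\widehat w(\lambda):=w_0+\sum_{j=1}^J\lambda_jw_j$. The set of multipliers is
$$\bG:=\{\lambda\in\RR_+^J:~\widehat{z(P)}(\lambda)\ge0\mbox{ for every loop }P\}.$$
If $J=0$, then $\RR^J_+$ is a single point and $\widehat w=w_0$.

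\begin{lemma}\label{l1}
Under Conditions \ref{con1} and \ref{con3}, the set $\bG$ is non-empty, convex and compact. If $\widehat w>0$ on $\bG$, then there are $t>0$ and a loop $P$ such that $t\,z(P)<w$ in every coordinate.
\end{lemma}

Regard $v$ as a function of $d$ on the open set where Condition \ref{con3} holds. By (\ref{v}), each $\lambda\in\bG$ satisfies $v(d')\ge v(d)-\lambda\cdot(d'-d)$. Hence $v$ is a supremum of affine functions, and $-\lambda$ is a subgradient at $d$. Convex functions are differentiable almost everywhere, so \emph{$\bG$ is a singleton for almost every $d$}.

Let $\bF$ be the space of affine functions on $\bG$, with the supremum norm $\|\cdot\|$ and the pointwise order. Real numbers are identified with constant functions. The map $w\mapsto\widehat w$ is linear from $\RR^{J+1}$ onto $\bF$. If the multiplier is unique, then $\bF=\RR$. We define three continuous $\bF$-valued functions. For $e=(x,\theta,a)$,
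$$r(e):=\widehat{z(e)},\qquad q(x,t):=\int_0^t\big(C^g(\phi(x,s))-\bar d\,\big)^{\widehat{~}}\,ds,\qquad R(e):=\int_0^\theta q(x,t)\,dt.$$
Note that $r(e)\ge q(x,\theta)$. For a path, $r(P):=\widehat{z(P)}$ is its Lagrangian excess.

Along a path or a pure strategy with the steps $e_0,e_1,\dots$, the \emph{accumulated excess} is
$$S_n:=r(e_0)+\dots+r(e_{n-1}),\qquad S(t):=S_n+q(x_n,t-t_n)\quad\mbox{for }t_n\le t<t_{n+1}.$$
By Fubini's theorem, for a path $P$ and for a pure strategy $\pi$ with finite costs,
\begin{equation}\label{abel}
\widehat{Z^\alpha(P)}=e^{-\alpha\theta(P)}r(P)+\int_0^{\theta(P)}\alpha e^{-\alpha t}S(t)\,dt,\qquad \widehat{Z^\alpha(\pi)}=\int_0^\infty\alpha e^{-\alpha t}S(t)\,dt.
\end{equation}

The last condition says that waiting forever is not optimal in the long run.
\begin{condition}\label{con4}
Either $\bT$ is a compact subset of $\RR_+$, or $\liminf_{t\to\infty}\min_{x\in\bY}t^{-1}q(x,t)(\lambda^\circ)>0$ for some $\lambda^\circ\in\bG$.
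\end{condition}
It holds, for instance, if $C_0^g(\phi(x,t))\to\infty$ as $t\to\infty$, uniformly in $x\in\bY$. Example \ref{ex2} shows that it cannot be omitted.

\subsection{Reachability}
For two points of $\bY\times\bF$, we write $(y,S)\preceq(y',S')$ if for every $\varepsilon>0$ there is a path $P$ from $y$ to $y'$ with
\begin{equation}\label{reach}
r(P)\le S'-S+\varepsilon.
\end{equation}
This relation is transitive, but need not be reflexive. For subsets of $\bY\times\bF$, the notation $\Sigma\preceq\Sigma'$ means that $\xi\preceq\xi'$ for all $\xi\in\Sigma$ and $\xi'\in\Sigma'$. By Condition \ref{con2}(a), there is a constant $K_1$ such that
\begin{equation}\label{far}
(y,S)\preceq(y',S')\quad\mbox{whenever }S'-S\ge K_1.
\end{equation}
The \emph{Ma\~n\'e potential} of $\lambda\in\bG$ is
$$h_\lambda(y,y'):=\inf\{r(P)(\lambda):~P\mbox{ is a path from $y$ to }y'\}.$$
It satisfies the triangle inequality.

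\begin{lemma}\label{l2}
Suppose Conditions \ref{con1}--\ref{con4} hold. There are $K_2<\infty$, $\kappa>0$ and $\lambda^\circ\in\bG$ for which the following assertions are valid. In (a) and (b), $y\in\bY$ and $t$ is any finite number in $[0,\sup\bT]$.
\begin{itemize}
\item[(a)] If $P$ is empty or is a path ending at $y$, then $r(P)+q(y,t)\ge-K_2$. If a path $P$ ends where it starts, then $r(P)\ge0$.
\item[(b)] $q(y,t)(\lambda^\circ)\ge\kappa t-K_2$.
\item[(c)] A path $P$ has at most $K_2(\theta(P)+\|r(P)\|)$ steps.
\item[(d)] The relation $\preceq$ is closed. The function $h_\lambda$ is finite and continuous for each $\lambda\in\bG^\circ:=\frac12(\bG+\lambda^\circ)$.
\item[(e)] Given $\varepsilon>0$ and a compact set of pairs $(y,S)\preceq(y',S')$, the paths in (\ref{reach}) can be chosen with uniformly bounded durations and costs.
\end{itemize}
\end{lemma}

\subsection{Splicing of paths}
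We use two known facts.
\begin{proposition}\label{p1}
\begin{itemize}
\item[(a)] Let an integrable random vector take values in a set $H\subseteq\RR^m$. Then its mean $\bar w$ is a convex combination of at most $m+1$ points of $H$. For each $w\ne0$ there is $t\ge0$ such that $\bar w-tw$ is a convex combination of at most $m$ points of $H$.
\item[(b)] Given $m$ non-atomic probability measures on an interval and $p\in[0,1]$, there is a union of at most $m$ intervals which has measure $p$ for each of them.
\end{itemize}
\end{proposition}
In (a), the mean lies in the convex hull of $H$ by Section 2.7 of \cite{Ferguson}, and Carath\'eodory's theorem applies. For the second assertion, move in the direction $-w$ to the boundary of the resulting simplex. Part (b) is the theorem of Stromquist and Woodall \cite{SW}.

\begin{lemma}\label{l3}
Consider $I$ infinite paths $(e^i_n)_{n\ge0}$, $i=1,\dots,I$, whose steps last at most $\Theta$ and start at the times $t^i_n$, where $t_0^i=0$ and $t^i_n\to\infty$. Let $e^i_n$ carry a weight $w^i_n\in[0,M]^m$, with $W^i:=\sum_nw^i_n$ finite, and let $(p_1,\dots,p_I)$ be a probability vector. Then there are $N\le4m(I-1)+1$ blocks $\Pi_1,\dots,\Pi_N$, each made of consecutive steps of one of the paths, with the following properties.
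\begin{itemize}
\item[(a)] The sum of the weights of the blocks differs from $\sum_ip_iW^i$ by at most $2NM$ in each coordinate.
\item[(b)] $\Pi_1$ begins with the first step of its path, and $\Pi_N$ is the only infinite block. If, in its own path, $\Pi_k$ starts at time $\tau_k^-$ and ends at time $\tau_k^+$, then $0\le\tau_k^+-\tau_{k+1}^-\le2\Theta$ for $k<N$.
\end{itemize}
\end{lemma}

\section{Main results}\label{sec5}
\subsection{Expansions of the optimal values}
A \emph{circulation} is a finite measure $\mu$ on $\bE$ with compact support and $\mu(\theta)=1$, whose images under $e\mapsto e^-$ and $e\mapsto e^+$ coincide. It describes a stationary regime by counting steps per unit of time. We denote the support of the common image by $\bY_\mu$.

\begin{definition}\label{d1}
A turnpike is a circulation $\mu$ together with a continuous function $u:\bY_\mu\to\bF$ such that
\begin{equation}\label{calib}
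r(e)=u(e^+)-u(e^-)\quad\mbox{for all }e\in\supp\mu,
\end{equation}
and the graph $\Sigma:=\{(y,u(y)):y\in\bY_\mu\}$ satisfies $(x_0,0)\preceq\Sigma$ and $\Sigma\preceq\Sigma$. Its bias is
$$\beta(\mu,u):=\int_{\bE}\big(\theta(e)u(e^-)+R(e)\big)\mu(de)\in\bF.$$
\end{definition}
One may think of $u(y)$ as the excess accumulated by a trajectory when it passes through $y$. The bias is then the time average of $S(t)$ in this regime.

\begin{definition}\label{d2}
A list is a finite sequence of turnpikes $(\mu_k,u_k)$, $k=1,\dots,L$, with weights $\gamma_k>0$ summing to one. It is ordered if the graphs satisfy $\Sigma_1\preceq\Sigma_2\preceq\dots\preceq\Sigma_L$. A plan is a list with $\sum_k\gamma_k\mu_k(c)\le\bar d$. The value of a plan is
$$\max_{\lambda\in\bG}\sum_{k=1}^L\gamma_k\,\beta(\mu_k,u_k)(\lambda).$$
\end{definition}

\begin{theorem}\label{t1}
Suppose Conditions \ref{con1}--\ref{con4} hold. Let $U_r$ be the infimum of the values of all plans, and $U_p$ the infimum of the values of all ordered plans.
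\begin{itemize}
\item[(a)] Both infima are finite and are attained by plans with at most $J+1$ turnpikes.
\item[(b)] As $\alpha\downarrow0$,
$$val_r(\alpha)=\frac v\alpha+U_r+o(1),\qquad val_p(\alpha)=\frac v\alpha+U_p+o(1).$$
In particular, the duality gap of the problem in pure strategies converges to $U_p-U_r$.
\item[(c)] The expansion of $val_p(\alpha)$ remains valid if only periodic pure strategies are admitted.
\end{itemize}
\end{theorem}

\subsection{Explicit formulae and the size of the gap}
Suppose that $\bG=\{\lambda\}$, and write $h:=h_\lambda$. The circulations with $\mu(r)=0$ are the Mather measures of the Lagrangian problem. We call such a circulation \emph{static} if $h(y,y')+h(y',y)=0$ for all $y,y'\in\bY_\mu$. For any circulation $\mu$ put
$$b(\mu):=\int_{\bE}\big(\theta(e)h(x_0,e^-)+R(e)\big)\mu(de).$$
For static $\mu$ and $\mu'$, define the \emph{detour}
$$D(\mu,\mu'):=h(x_0,y)+h(y,y')-h(x_0,y')\ge0,\qquad y\in\bY_\mu,~y'\in\bY_{\mu'}.$$
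By the triangle inequality, it does not depend on the choice of $y$ and $y'$.

\begin{theorem}\label{t2}
Suppose Conditions \ref{con1}--\ref{con4} hold and $\bG$ is a singleton. Then
\begin{eqnarray}
U_r&=&\min\sum_{k=1}^L\gamma_kb(\mu_k),\label{star}\\
U_p&=&\min\sum_{k=1}^L\gamma_k\Big(b(\mu_k)+\sum_{i=2}^kD(\mu_{i-1},\mu_i)\Big).\label{tour}
\end{eqnarray}
Both minima are over $L\le J+1$, static circulations $\mu_1,\dots,\mu_L$, and weights $\gamma_k>0$ with $\sum_k\gamma_k=1$ and $\sum_k\gamma_k\mu_k(c)\le\bar d$. Moreover, $U_r$ is the minimum of $b(\mu)$ over all circulations with $\mu(c)\le\bar d$.
\end{theorem}

\begin{corollary}\label{c1}
Suppose Conditions \ref{con1}--\ref{con4} hold. In (a) and (b), let $\bG$ be a singleton.
\begin{itemize}
\item[(a)] The duality gap tends to zero if and only if some minimizer in (\ref{star}) can be numbered so that $D(\mu_{k-1},\mu_k)=0$ for $k=2,\dots,L$.
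\item[(b)] $U_p-U_r\le\frac J2\sup D(\mu,\mu')$, where the supremum is over static circulations. For every $J$, the constant $J/2$ cannot be reduced.
\item[(c)] If $\bY=\{x_0\}$, so that every impulse resets the system, then the duality gap tends to zero.
\end{itemize}
\end{corollary}
In words, (a) says that the lottery is asymptotically useless exactly when its regimes can be placed along one shortest route from $x_0$.

At a fixed discount rate we do not compute the gap. For bounded waiting times, Lemma \ref{l3} gives the following estimate as a by-product.
\begin{proposition}\label{p2}
Suppose $\bT$ is a compact subset of $\RR_+$, and Conditions \ref{con1} and \ref{con2}(a) hold. Let $M:=\max_{\bE}|c|$. For every $\alpha>0$ and every randomized strategy $\pi$ with finite costs, there is a pure strategy $\pi'$ such that
$$\cV^\alpha_j(\pi')\le\cV^\alpha_j(\pi)+(2J+1)^2(K_0+2M),\qquad j=0,\dots,J.$$
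\end{proposition}

\subsection{From plans to strategies and back}
Theorem \ref{t1} rests on three lemmas, in which Conditions \ref{con1}--\ref{con4} are assumed. The first says that a single path can follow a turnpike for any length of time, with a bounded error in every cost and an arbitrarily small loss in the Lagrangian.

\begin{lemma}\label{l4}
Let $(\mu,u)$ be a turnpike with the graph $\Sigma$, let $(y,S)\preceq\Sigma\preceq(y',S')$, and let $\varepsilon>0$. There is $K<\infty$ such that, for all $\alpha\in(0,1]$ and $T\in(0,\infty)$, some path $P$ from $y$ to $y'$ satisfies
\begin{eqnarray}
&&|\theta(P)-T|\le K,\qquad\Big|Z^\alpha(P)-\frac{1-e^{-\alpha T}}{\alpha}\mu(z)\Big|\le K,\label{rough}\\
&&\widehat{Z^\alpha(P)}\le e^{-\alpha T}S'-S+(1-e^{-\alpha T})\beta(\mu,u)+\varepsilon+K\alpha.\label{fine}
\end{eqnarray}
\end{lemma}

Given an ordered plan and a small $s>0$, our strategy follows the turnpikes in turn. It stays on the $k$-th one until the discount factor has decreased by $(1-s)\gamma_k$. It then returns to $x_0$, runs a correcting loop which restores the constraints, and starts again.

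The second lemma extracts an ordered list from a sequence of pure strategies.
\begin{lemma}\label{l5}
Let $\alpha$ tend to zero along a sequence, and let $\pi^\alpha$ be pure strategies with finite costs such that $\alpha\cV^\alpha(\pi^\alpha)\to w\in\RR^{J+1}$ and $\widehat{Z^\alpha(\pi^\alpha)}\to\zeta\in\bF$. Then there is an ordered list with
$$\sum_k\gamma_k\mu_k(c)\le w,\qquad\sum_k\gamma_k\beta(\mu_k,u_k)\le\zeta.$$
\end{lemma}

The third lemma provides plans to start from.
\begin{lemma}\label{l6}
An ordered plan exists. If $\bG$ is a singleton and $\mu$ is a circulation with $\mu(c)\le\bar d$, then there is a plan with the value $b(\mu)$.
\end{lemma}

\section{Illustrative examples}\label{sec6}
\begin{example}[fluid queue with several modes]\label{ex1}
Let $\bA=\{*,0,1,\dots,J\}$ be a set of modes with a metric $\rho$. Let $\bX=\bA\times\RR_+$, $x_0=(*,0)$, $\bT=[0,\infty]$, and
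$$\phi((m,x),t)=(m,x+t),\qquad l((m,x),a)=(a,0).$$
The objective is given by
$$C_0^I((m,x),a)=1+\rho(m,a),\qquad C_0^g(m,x)=2x+\II\{m=0\}+2\,\II\{m=*\}.$$
For $j=1,\dots,J$, let $C^I_j\equiv0$ and $C^g_j(m,x)=\II\{m=j\}$. Assume that $d_j>0$ and $d_0:=1-\sum_{j=1}^Jd_j>0$.
\end{example}

\par\noindent\textbf{Interpretation.} A buffer fills at unit rate. An impulse empties it and selects the next mode, at the changeover cost $\rho$. The modes $1,\dots,J$ are cheap, but the share of discounted time spent in mode $j$ is limited to $d_j$. Mode $0$ is unlimited and more expensive. The start-up mode $*$ is the most expensive one.

\medskip
\par\noindent\textbf{The long-run problem.} We identify $\bY=\bA\times\{0\}$ with $\bA$. Conditions \ref{con1}, \ref{con2} and \ref{con4} are immediate, and a loop with many unit steps in mode $0$ verifies Condition \ref{con3}. For $e=(m,\theta,a)$,
\begin{equation}\label{exr}
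\sum_{j=0}^Jc_j(e)-3\theta=(\theta-1)^2+\rho(m,a)+\theta\,\II\{m=*\}\ge0.
\end{equation}
Hence $v\ge2+d_0$. Long loops of unit steps, which visit each mode $m\ne*$ once and spend a share of time close to $d_m$ in it, show that $v=2+d_0$.

Let $\lambda\in\bG$ and put $\lambda_0:=1$. Lemma \ref{l2}(a), applied to the step $(m,1,m)$, gives $\lambda_m\ge\sum_{i=0}^Jd_i\lambda_i$ for $m=0,\dots,J$. So all the $\lambda_m$ are equal, $\bG=\{(1,\dots,1)\}$, and $r(e)$ is the expression in (\ref{exr}).

\medskip
\par\noindent\textbf{The two limits.} Since $\min_\theta\{(\theta-1)^2+\theta\}=3/4$, we have $h(*,m')=3/4+\rho(*,m')$, and $h(m,m')=\rho(m,m')$ for $m\ne*$. The static circulations are the unit masses $\mu^m$ at the steps $(m,1,m)$, $m=0,\dots,J$. For these steps $R=\int_0^1(t^2-2t)\,dt=-2/3$, so $b(\mu^m)=1/12+\rho(*,m)$. The inequality $\sum_k\gamma_k\mu_k(c)\le\bar d$ forces $\mu^m$ to have the weight $d_m$. By Theorem \ref{t2},
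$$U_r=\frac1{12}+\sum_{m=0}^Jd_m\rho(*,m),\qquad
U_p=\frac1{12}+\min\sum_{k=0}^Jd_{m_k}\big(\rho(*,m_0)+\rho(m_0,m_1)+\dots+\rho(m_{k-1},m_k)\big),$$
where the minimum is over the permutations $(m_0,\dots,m_J)$ of $(0,\dots,J)$.

Thus every weighted minimum latency problem in a finite metric space arises in this way. That problem is NP-hard, see \cite{Blum}. If $\rho$ is the discrete metric and $d_m\equiv1/(J+1)$, then $D(\mu^m,\mu^{m'})=1$ for $m\ne m'$, and $U_p-U_r=J/2$.

\medskip
\par\noindent\textbf{Comparison with the queue in \cite{PZ}.} There, $\bY=\{0\}$, each impulse costs $K$, and the single constraint is on a holding cost with rate $Hx$. The optimal long-run waiting time is $\theta^*=2d/H$. One finds $v=K/\theta^*$, $\bG=\{v/d\}$ and $q(0,t)=K(t/\theta^*)^2-2Kt/\theta^*$. Theorem \ref{t2} gives $U_p=U_r=-2K/3$. The same constant is obtained by expanding the closed-form solution in Theorem 5 of \cite{PZ} with the budget $d/\alpha$.

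\begin{example}[Condition \ref{con4} cannot be omitted]\label{ex2}
Let $J=0$, $\bX=\RR_+$, $x_0=0$, $\bT=[0,\infty]$, $\phi(x,t)=x+t$ and $l\equiv0$, with $\bA$ a singleton. Let $C_0^I\equiv3$ and $C_0^g(x)=1+\cos(\ln(1+x))/(1+x)$.
\end{example}
Conditions \ref{con1}--\ref{con3} hold, $v=1$, $q(0,t)=\sin\ln(1+t)$, and $r(e)\ge2$ for every step. After the first impulse, $S(t)\ge1$. By (\ref{abel}), it is optimal never to intervene, and
$$val_p(\alpha)-\frac1\alpha=\int_0^\infty e^{-s}\sin\ln(1+s/\alpha)\,ds={\rm Im}\big(\alpha^{-{\rm i}}\,\Gamma(1+{\rm i})\big)+o(1).$$
This has no limit as $\alpha\downarrow0$.

\section{Proofs of the statements}\label{sec7}
\par\noindent\textit{Proof of Lemma \ref{l1}.} Let ${\cal O}$ be the set of $w\in\RR^{J+1}$ such that $t\,z(P)<w$ for some $t>0$ and some loop $P$. It is a non-empty open cone, and ${\cal O}+\RR_+^{J+1}\subseteq{\cal O}$. It is closed under addition. Indeed, if $t_iz(P_i)<w^i$ for $i=1,2$, we may take $t_i=n_i/n$ rational. The loop $P$ made of $n_1$ copies of $P_1$ and $n_2$ copies of $P_2$ then satisfies $z(P)/n<w^1+w^2$. Thus ${\cal O}$ is convex.

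Let $w\notin{\cal O}$. By separation, there is $p\ne0$ with $p\cdot w\le0\le p\cdot w'$ for all $w'\in{\cal O}$. Then $p\ge0$, and $p\cdot z(P)\ge0$ for every loop. Condition \ref{con3} excludes $p_0=0$. Therefore $\lambda:=(p_1,\dots,p_J)/p_0$ belongs to $\bG$, and $\widehat w(\lambda)\le0$. This proves the second assertion.

By (\ref{v}), $0\notin{\cal O}$, so the same argument gives $\bG\ne\emptyset$. Clearly, $\bG$ is closed and convex. It is bounded because the loop from Condition \ref{con3} gives $\sum_{j\ge1}\lambda_j|z_j(P)|\le z_0(P)$, with $z_j(P)\ne0$ for all $j\ge1$. \hfill$\Box$
\bigskip

\par\noindent\textit{Proof of Lemma \ref{l2}.} (a) By Condition \ref{con2}(a), any path can be completed to a loop by two paths with bounded $r$. Loops have $r\ge0$, so $r(P)$ is bounded below uniformly in $P$. Applying this to repetitions of a closed path gives $r(P)\ge0$ for closed paths. If $\bT\subset\RR_+$ is compact, then $q$ is bounded on the set in question. If $\bT=[0,\infty]$, we append a step $(y,t,a)$ to $P$ and use the boundedness of $C^I$.

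(b) This follows from Condition \ref{con4} and the continuity of $q$. For compact $\bT\subset\RR_+$, any $\lambda^\circ\in\bG$ will do.

(c) If $P$ has $n$ steps and $\lambda\in\bG$, then $n\delta\le c_0(P)\le r(P)(\lambda)+(v+\lambda\cdot d)\theta(P)$.

(d) By (a) and (b), $q(y,t)(\lambda)\ge\kappa t/2-K_2$ for $\lambda\in\bG^\circ$. Fix such a $\lambda$. Consider paths $P_n$ from $y_n$ to $y_n'$, where $y_n\to y$, $y_n'\to y'$, and $r(P_n)(\lambda)$ is bounded above. Apply (a) to the parts of $P_n$ before and after any of its steps $e$. This shows that $r(e)(\lambda)$ is uniformly bounded above, and hence so is $\theta(e)$.

Along a subsequence, the first steps of $P_n$ therefore converge, and so do the last steps. Apply Condition \ref{con2}(b) to the two limit steps. We can replace the first step of $P_n$ by a step from $y$ with the same end point, and the last step by a step to $y'$ with the same starting point. If $P_n$ has one step, we change both of its ends at once. The result is a path from $y$ to $y'$ whose duration and cost differ from those of $P_n$ by $o(1)$.

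This proves that $\preceq$ is closed and that $h_\lambda$ is lower semicontinuous. Changing the ends of a fixed path in the same way shows that $h_\lambda$ is upper semicontinuous. It is bounded by (a) and Condition \ref{con2}(a).

(e) For each pair, choose a path satisfying (\ref{reach}) with $\varepsilon/2$. After a change of its first and last steps, it serves all nearby pairs with $\varepsilon$, and with almost the same duration and cost. It remains to take a finite subcover. \hfill$\Box$
\bigskip

\par\noindent\textit{Proof of Lemma \ref{l3}.} Arrange the steps of all the paths in one sequence, by non-decreasing starting time and preserving the order within each path. Assign to them, in this order, the cells $[0,1),[1,2),\dots$. Let $\nu^i$ be the $\RR_+^m$-valued measure on $\RR_+$ which spreads $w^i_n$ uniformly over the cell of $e^i_n$, for each $n$. It is non-atomic, with total mass $W^i$.

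Let $\nu,\nu'$ be two finite non-atomic $\RR_+^m$-valued measures and $p\in[0,1]$. Apply Proposition \ref{p1}(b) to their normalized non-zero coordinates. We get a union $B$ of at most $2m$ intervals such that the measure equal to $\nu$ on $B$ and to $\nu'$ off $B$ has total mass $p\nu(\RR_+)+(1-p)\nu'(\RR_+)$. Merge $\nu^1,\dots,\nu^I$ one at a time in this way. Each merger adds at most $4m$ cuts. We obtain points $0=s_0<s_1<\dots<s_N=\infty$, with $N\le4m(I-1)+1$, and labels $i_1,\dots,i_N$ such that
$$\sum_{k=1}^N\nu^{i_k}([s_{k-1},s_k))=\sum_{i=1}^Ip_iW^i.$$

For $s<\infty$, let $n(i,s)$ be the index of the last step of path $i$ whose cell begins at or before $s$. Put $n(i,s):=0$ if there is no such step, and $n(i,\infty):=\infty$. Let $\Pi_k$ consist of the steps of path $i_k$ with indices from $n(i_k,s_{k-1})$ to $n(i_k,s_k)$ inclusive. It contains every step of that path whose cell meets $[s_{k-1},s_k)$. The cells of all its steps, except possibly the first and the last, lie in this interval. This gives (a).

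Let $\tau(s)$ be the starting time of the step whose cell contains $s$. By the choice of the order, $t^i_{n(i,s)}\le\tau(s)\le t^i_{n(i,s)+1}$ for every $i$. Hence $\tau(s_k)\le\tau_k^+\le\tau(s_k)+\Theta$ and $\tau(s_k)-\Theta\le\tau_{k+1}^-\le\tau(s_k)$. Since also $n(i,0)=0$, (b) follows. \hfill$\Box$
\bigskip

\par\noindent\textit{Proof of Proposition \ref{p2}.} By Proposition \ref{p1}(a), $\cV^\alpha(\pi)\ge\sum_{i=1}^{J+1}p_i\cV^\alpha(\pi^i)$ for some probability vector $p$ and pure strategies $\pi^i$ with finite costs. Apply Lemma \ref{l3} to them, the weight of a step being its contribution to $\cV^\alpha(\pi^i)$. Here $m=I=J+1$, so $N\le(2J+1)^2$. Let $\pi'$ run through the blocks, joined by paths from Condition \ref{con2}(a). By Lemma \ref{l3}(b), no step starts earlier than in its own path, so its discounted cost does not increase. Lemma \ref{l3}(a) gives the bound. \hfill$\Box$
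\bigskip

\par\noindent\textit{Proof of Lemma \ref{l4}.} In this proof, the constants in $O(\cdot)$ may depend on the turnpike, on $(y,S)$, $(y',S')$ and on $\varepsilon$, but not on $\alpha$ or $T$. The steps in $\supp\mu$ have durations at most some $\Theta$. By (\ref{calib}), $r$ is bounded on the set of paths made of such steps. Lemma \ref{l2}(c) therefore gives the following property:
\begin{equation}\label{count}
\mbox{along a path in $\supp\mu$, only $O(1)$ steps start in any time interval of length one.}
\end{equation}
Put
$$f(e):=\big(\theta(e),\,z(e),\,\theta(e)u(e^-)+R(e)\big),\qquad\psi(t):=e^{-\alpha t}\II\{t<T\},\qquad\Psi:=\int_0^\infty\psi(t)\,dt=\frac{1-e^{-\alpha T}}\alpha.$$
The function $f$ is bounded on $\supp\mu$. After choosing a basis of $\bF$, we regard it as a vector with at most $2J+3$ coordinates.

\textit{Step 1: a random path with the right mean.} Disintegrate $\mu$ with respect to $e^-$. Since $\mu$ is a circulation, it is invariant for the kernel $e\mapsto\mu(\cdot\,|\mbox{starting point }e^+)$. Hence there is a finite shift-invariant measure $\QQ$ on the two-sided infinite paths $(e_n)_{n\in\mathbb Z}$ in $\supp\mu$, with one-step marginal $\mu$. Write $\theta_n:=\theta(e_n)$, $t_n:=\theta_0+\dots+\theta_{n-1}$ and $\sigma_n:=\theta_{-1}+\dots+\theta_{-n}$. By (\ref{count}), $t_n\to\infty$ and $\sigma_n\to\infty$. Shifting the $n$-th term by $n$, we obtain
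\begin{equation}\label{palm}
\int\sum_{n\ge0}f(e_n)\int_0^{\theta_{-1}}\psi(t_n+s)\,ds\,d\QQ=\int f(e_0)\sum_{n\ge0}\int_{\sigma_n}^{\sigma_{n+1}}\psi(t)\,dt\,d\QQ=\Psi\mu(f).
\end{equation}
The function $\psi$ decreases from $1$ to $0$, and each time moment belongs to $O(1)$ of the intervals $[t_n,t_n+\Theta]$. So $\sum_n|\psi(t_n+s)-\psi(t_n)|=O(1)$ for $s\in[0,\Theta]$. By (\ref{palm}), under the probability measure $\theta_{-1}\,d\QQ$ the random vector $\sum_{n\ge0}\psi(t_n)f(e_n)$ has the mean $\Psi\mu(f)+O(1)$.

\textit{Step 2: splicing.} By Proposition \ref{p1}(a), this mean is a convex combination of the values on at most $2J+4$ infinite paths in $\supp\mu$. Apply Lemma \ref{l3} to these paths. As weights, take the positive and the negative parts of the coordinates of $\psi(t_n)f(e_n)$. We get at most $N_0$ blocks, where $N_0$ depends only on $J$. Delete from them the steps which start at or after time $T$ in their own paths. These steps have zero weight.

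Let $P$ run through the remaining non-empty blocks in their order. We insert connecting paths from $y$ to the first block, between consecutive blocks, and from the last block to $y'$. They are taken from Lemma \ref{l2}(e), with $\varepsilon/(N_0+1)$ in place of $\varepsilon$, applied to the relations $(y,S)\preceq\Sigma$, $\Sigma\preceq\Sigma$ and $\Sigma\preceq(y',S')$. Their total duration and cost are $O(1)$.

After the deletion, the $k$-th block has duration $(\tau_k^+\wedge T)-(\tau_k^-\wedge T)+O(1)$. By Lemma \ref{l3}(b), these durations telescope up to $O(1)$. Consequently $\theta(P)=T+O(1)$, and the starting time $t'(e)$ in $P$ of each block step $e$ differs by $O(1)$ from its starting time in its own path. Its discount factor thus changes by a multiplier $1+O(\alpha)$. By (\ref{count}), the sum of these discount factors is $O(1/\alpha)$. Together with Step 1 and Lemma \ref{l3}(a), this gives
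\begin{equation}\label{sumf}
\sum_{\text{block steps }e}e^{-\alpha t'(e)}f(e)=\Psi\mu(f)+O(1).
\end{equation}
On $\supp\mu$ we have $Z^\alpha(e)=z(e)+O(\alpha)$. Hence (\ref{rough}) follows from (\ref{concat}) and (\ref{sumf}).

\textit{Step 3: the Lagrangian excess.} By (\ref{calib}) and the choice of the connections, the excess accumulated along $P$ before a block step $e$ is at most $u(e^-)-S+\varepsilon$. Likewise, $r(P)\le S'-S+\varepsilon$. In the integral in (\ref{abel}), the connections contribute $O(\alpha)$, and a block step $e$ contributes at most
$$\alpha e^{-\alpha t'(e)}\big(\theta(e)(u(e^-)-S+\varepsilon)+R(e)+O(\alpha)\big).$$
Using (\ref{sumf}) and $\mu(\theta)=1$, we get
$$\widehat{Z^\alpha(P)}\le e^{-\alpha T}(S'-S+\varepsilon)+(1-e^{-\alpha T})\big(\beta(\mu,u)-S+\varepsilon\big)+O(\alpha),$$
which is (\ref{fine}). \hfill$\Box$
\bigskip

\par\noindent\textit{Proof of Lemma \ref{l5}.} Let $e_n$, $\theta_n$, $t_n$, $S_n$ and $S(t)$ refer to $\pi^\alpha$, and put $s_n:=e^{-\alpha t_n}$. Fix a constant $C$ with $\widehat{Z^\alpha(\pi^\alpha)}\le C$ for all $\alpha$ in the sequence.

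\textit{Step 1: compactness.} By Lemma \ref{l2}(a), $S_n\ge-K_2$ and $S(t)\ge-K_2$. Moreover, $S(t)\ge S_n-K_2$ for $t\ge t_n$. Inserting these bounds into (\ref{abel}), we get
\begin{equation}\label{boundS}
s_nS_n\le C+K_2.
\end{equation}
By Lemma \ref{l2}(a,b), for $t\ge t_n$ we also have $S(t)(\lambda^\circ)\ge\kappa\,((t-t_n)\wedge\theta_n)-3K_2$. Hence
\begin{equation}\label{boundtheta}
\kappa s_n\frac{1-e^{-\alpha\theta_n}}{\alpha}\le C+3K_2.
\end{equation}
This is also valid if $\theta_n=\infty$.

Fix $\sigma\in(0,1)$. By (\ref{boundS}) and (\ref{boundtheta}), for small $\alpha$ all the waiting times $\theta_n$ with $s_n\ge\sigma$ are finite, and the corresponding pairs $(e_n,S_n)$ lie in a compact subset of $\bE\times\bF$ which does not depend on $\alpha$. By Lemma \ref{l2}(c), the number of these steps starting in a time interval of length one is bounded, uniformly in $\alpha$.

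\textit{Step 2: the limit measure.} On $(0,1]\times\bE\times\bF$ consider the measures
$${\cal M}^\alpha:=\sum_{n:\,t_{n+1}<\infty}\alpha s_n\,\delta_{(s_n,e_n,S_n)}.$$
By Step 1, a subsequence converges vaguely to a measure ${\cal M}$. For $\sigma\le s<s'\le1$, the mass of ${\cal M}^\alpha$ over $[s,s']$ is at most $K_\sigma(\alpha+\ln(s'/s))$, for some constant $K_\sigma$. So the first marginal of ${\cal M}$ is absolutely continuous, and we may write
$${\cal M}(ds\times de\times dS)=ds\,\Lambda_s(de\times dS).$$
It also follows that the restrictions of ${\cal M}^\alpha$ to $\{s>\sigma\}$ converge weakly on a common compact set. For almost all $s$, the measure $\Lambda_s$ is finite, has compact support, and satisfies $\{s\}\times\supp\Lambda_s\subseteq\supp{\cal M}$. For $s_n\ge\sigma$ we have $\alpha s_n\theta_n=(s_n-s_{n+1})(1+O(\alpha))$, and therefore $\Lambda_s(\theta)=1$ for almost all $s$.

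Let $\chi$ be a smooth function with compact support in $(0,1)$, and let $F$ be bounded and continuous on $\bY\times\bF$. Summation by parts gives
$$\sum_n\alpha s_n\chi(s_n)\big(F(x_{n+1},S_{n+1})-F(x_n,S_n)\big)=O(\alpha),$$
because $s\chi(s)$ has bounded variation. Pass to the limit and let $F$ run through a countable determining family. We see that, for almost all $s$, the images of $\Lambda_s$ under
$$(e,S)\mapsto(e^-,S)\qquad\mbox{and}\qquad(e,S)\mapsto(e^+,S+r(e))$$
coincide. Let $\Sigma_s$ be the support of the common image. It is compact, and it is the image of $\supp\Lambda_s$ under each of the two maps. Let $H\subseteq(0,1)$ be a set of full measure on which all the properties listed so far hold.

\textit{Step 3: the order.} Every point of $\supp{\cal M}$ is a limit of atoms of ${\cal M}^\alpha$. If $s_n>s_{n'}$, then $n<n'$, and $(x_n,S_n)\preceq(x_{n'},S_{n'})$ along the trajectory itself. Since $\preceq$ is closed,
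\begin{equation}\label{chain}
(x_0,0)\preceq\Sigma_s\preceq\Sigma_{s'}\qquad\mbox{for all }s>s'\mbox{ in }H.
\end{equation}
Take a countable base of the topology of $\bY\times\bF$. For each of its elements $B$, mark the largest point of $\{s\in H:\Sigma_s\cap B\ne\emptyset\}$, if there is one. Let $H'$ be the set of unmarked points of $H$. It has full measure.

Let $s\in H'$ and $\xi,\xi'\in\Sigma_s$. Every neighbourhood of $\xi$ meets $\Sigma_{s''}$ for some $s''\in H$ with $s''>s$. By (\ref{chain}), $\xi$ is a limit of points which precede $\xi'$. Hence $\xi\preceq\xi'$, that is, $\Sigma_s\preceq\Sigma_s$.

Suppose $(y,S)$ and $(y,S')$ both belong to $\Sigma_s$. Closed paths have $r\ge0$, so $S\le S'\le S$. The compact set $\Sigma_s$ is therefore the graph of a continuous function $u_s$. The marginal $\mu_s$ of $\Lambda_s$ on $\bE$ is a circulation, and $u_s$ is defined on $\bY_{\mu_s}$. For each $e\in\supp\mu_s$ there is $S$ with $(e,S)\in\supp\Lambda_s$. Then $(e^-,S)$ and $(e^+,S+r(e))$ belong to $\Sigma_s$, which gives (\ref{calib}). Thus $(\mu_s,u_s)$ is a turnpike for every $s\in H'$.

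\textit{Step 4: the costs.} Since the costs are non-negative,
$$\alpha\cV^\alpha(\pi^\alpha)\ge\sum_{n:\,s_n>\sigma}\alpha s_nc(e_n)+O(\alpha).$$
By (\ref{abel}) and the bound $S(t)\ge-K_2$,
$$\widehat{Z^\alpha(\pi^\alpha)}\ge\sum_{n:\,s_n>\sigma}\alpha s_n\big(\theta_nS_n+R(e_n)\big)-K_2\sigma+O(\alpha).$$
In the limit,
$$\int_\sigma^1\mu_s(c)\,ds\le w,\qquad\int_\sigma^1\beta(\mu_s,u_s)\,ds\le\zeta+K_2\sigma.$$
The inequality $\theta_nS_n+R(e_n)\ge-K_2\theta_n$ passes to $\supp{\cal M}$, so $\beta(\mu_s,u_s)\ge-K_2$. Let $\sigma\downarrow0$. An element of $\bF$ is determined by its values at finitely many points of $\bG$. Hence $s\mapsto(\mu_s(c),\beta(\mu_s,u_s))$ is integrable on $(0,1)$, and its integral is at most $(w,\zeta)$.

By Proposition \ref{p1}(a), this integral is a convex combination of the values at finitely many distinct points of $H'$. Arrange them in decreasing order. By (\ref{chain}), the corresponding list is ordered. \hfill$\Box$
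\bigskip

\par\noindent\textit{Proof of Lemma \ref{l6}.} For $\lambda\in\bG^\circ$, the function
$$g_\lambda(e):=r(e)(\lambda)+h_\lambda(x_0,e^-)-h_\lambda(x_0,e^+)$$
is continuous and non-negative. By Lemma \ref{l2}(b), there is $\Theta\ge1$ such that $g_{\lambda^\circ}(e)\ge\kappa\theta(e)/2$ whenever $\theta(e)>\Theta$.

First we find a circulation with $\mu(c)\le\bar d$. Let $P_n$ be a minimizing sequence in (\ref{v}). Let $\nu_n$ be the sum of the unit masses at the steps of $P_n$, divided by $\theta(P_n)$. The images of $\nu_n$ under $e\mapsto e^-$ and $e\mapsto e^+$ coincide, $\nu_n(\theta)=1$, and the total masses $\nu_n(\bE)\le\nu_n(c_0)/\delta$ are bounded. Also
$$\nu_n(g_{\lambda^\circ})=\nu_n(r)(\lambda^\circ)\le\nu_n(c_0)-v\to0.$$
So the $\nu_n$-integral of $1+\theta$ over $\{\theta>\Theta\}$ tends to zero. Any weak limit point of the restrictions of $\nu_n$ to the compact set $\{\theta\le\Theta\}$ is a circulation with $\mu(c)\le\bar d$.

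Now let $\mu$ be any such circulation. For $\lambda\in\bG^\circ$ we have $\mu(g_\lambda)=\mu(r)(\lambda)\le0$, so $g_\lambda=0$ on $\supp\mu$. Choose points $\lambda^i\in\bG^\circ$ which form an affine basis of the affine hull of $\bG$. Define a continuous function $u:\bY\to\bF$ by $u(y)(\lambda^i):=h_{\lambda^i}(x_0,y)$. Then (\ref{calib}) holds. If $\bG$ is a singleton, then $u=h(x_0,\cdot)$, and $(x_0,0)\preceq(y,u(y))$ for all $y$. Otherwise we achieve the last property by adding a constant to $u$, see (\ref{far}).

Construct the shift-invariant measure $\QQ$ as in the proof of Lemma \ref{l4}, and decompose it into ergodic probability measures. Let $\nu$ be the one-step marginal of an ergodic component. Property (\ref{count}) used only (\ref{calib}), and it shows that $\nu(\theta)$ is bounded away from zero. Thus $\mu':=\nu/\nu(\theta)$ is a circulation with $\supp\mu'\subseteq\supp\mu$.

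Let $y,y'\in\bY_{\mu'}$. By the ergodic theorem, almost every path of this component visits every neighbourhood of $y$, and every neighbourhood of $y'$, infinitely often. By (\ref{calib}) and the closedness of $\preceq$, we get $(y,u(y))\preceq(y',u(y'))$. Hence $(\mu',u)$ is a turnpike.

Since $\mu(\theta)=1$, the measure $\mu$ is an average of the circulations $\mu'$ with respect to a probability measure. By Proposition \ref{p1}(a), there is a list $(\mu_k,u)$ with weights $\gamma_k$ such that
$$\sum_k\gamma_k\mu_k(c)=\mu(c),\qquad\sum_k\gamma_k\beta(\mu_k,u)=\int_{\bE}\big(\theta(e)u(e^-)+R(e)\big)\mu(de).$$
This is a plan, and its value is $b(\mu)$ if $\bG$ is a singleton. By (\ref{far}), it becomes ordered if in the $k$-th turnpike we replace $u$ by $u+kK$, with $K$ large enough. \hfill$\Box$
\bigskip

\par\noindent\textit{Proof of Theorem \ref{t1}.} In Steps 1 and 2 we fix a plan with the value $U$ and prove that
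\begin{equation}\label{upper}
\limsup_{\alpha\downarrow0}\big(val_r(\alpha)-v/\alpha\big)\le U.
\end{equation}
If the plan is ordered, the strategies constructed will be pure and periodic.

\textit{Step 1: the main loop.} Put $\beta_k:=\beta(\mu_k,u_k)$ and $\bar z:=\sum_k\gamma_k\mu_k(z)$. Then $\bar z\le0$ by the definition of a plan, and $\widehat{\bar z}=0$ on $\bG$ by (\ref{calib}). By (\ref{far}), there is a constant $S^*$ with $\Sigma_k\preceq(x_0,S^*)$ for all $k$. Fix $\varepsilon>0$.

For $s\in(0,1/2]$ and $\alpha\in(0,1]$ we construct a loop $\Gamma$, possibly random, such that the vector
$$w:=\EE Z^\alpha(\Gamma)-(1-s)\bar z/\alpha$$
and the duration of $\Gamma$ satisfy
\begin{equation}\label{main}
e^{-\alpha\theta(\Gamma)}=s(1+O(\alpha)),\qquad w=O(1),\qquad\widehat w\le(1-s)U+sS^*+L\varepsilon+O(\alpha).
\end{equation}
Here the constants in $O(\cdot)$ depend neither on $\alpha$ nor on $s$.

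Suppose the plan is ordered. Put $\xi_0:=(x_0,0)$ and $\xi_L:=(x_0,S^*)$, and choose $\xi_k\in\Sigma_k$ for $0<k<L$. Then $\xi_{k-1}\preceq\Sigma_k\preceq\xi_k$. Let $S^k$ be the second coordinate of $\xi_k$, and put
$$s_k:=1-(1-s)(\gamma_1+\dots+\gamma_k),\qquad T_k:=\alpha^{-1}\ln(s_{k-1}/s_k),$$
so that $s_0=1$ and $s_L=s$. Let $P_k$ be the path given by Lemma \ref{l4} for the $k$-th turnpike, the points $\xi_{k-1},\xi_k$, and $T=T_k$. Let $\Gamma:=P_1P_2\dots P_L$.

The discount factor at the end of $P_k$ is $s_k(1+O(\alpha))$. Since $s_{k-1}(1-e^{-\alpha T_k})=(1-s)\gamma_k$, formulae (\ref{concat}) and (\ref{rough}) give $w=O(1)$. By (\ref{fine}),
$$\widehat w=\widehat{Z^\alpha(\Gamma)}\le\sum_{k=1}^L\big(s_kS^k-s_{k-1}S^{k-1}+(1-s)\gamma_k\beta_k+\varepsilon\big)+O(\alpha).$$
The first two terms telescope to $sS^*$, and (\ref{main}) follows.

If the plan is not ordered, let $\Gamma$ be, with probability $\gamma_k$, the loop given by Lemma \ref{l4} for the $k$-th turnpike, the points $(x_0,0)$ and $(x_0,S^*)$, and $T=\alpha^{-1}\ln(1/s)$. Then (\ref{main}) follows by averaging (\ref{rough}) and (\ref{fine}).

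\textit{Step 2: the correction.} By (\ref{main}), $w$ lies in a compact cube ${\cal W}$ which does not depend on $\alpha$ or $s$. For $w'\in{\cal W}$ put
$$\Phi(w'):=\big(\max_{\bG}\widehat{w'}+\varepsilon,\,0,\dots,0\big)\in\RR^{J+1}.$$
The affine function associated with $\Phi(w')-w'$ is at least $\varepsilon$ on $\bG$. By Lemma \ref{l1}, $w'+t\,z(P)<\Phi(w')$ for some $t>0$ and some loop $P$. This inequality persists in a neighbourhood of $w'$. By compactness, there are $\eta>0$ and finitely many pairs $(t^i,P^i)$ such that each $w'\in{\cal W}$ satisfies
\begin{equation}\label{margin}
w'+t^iz(P^i)\le\Phi(w')-(\eta,\dots,\eta)\qquad\mbox{for some }i.
\end{equation}

Fix $s$ so small that $s|z(P^i)|\le\eta/2$ for all $i$. For each $\alpha$, choose $i$ according to (\ref{margin}) with $w'=w$. Let $\Gamma'$ be $\Gamma$ followed by $n_i:=\lceil t^i/s\rceil$ copies of $P^i$. Only finitely many different paths are appended as $\alpha$ varies. Using (\ref{concat}), (\ref{main}) and $\bar z\le0$, we get, as $\alpha\downarrow0$,
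$$\EE Z^\alpha(\Gamma')\le w+s\,n_i\,z(P^i)+o(1),\qquad\EE e^{-\alpha\theta(\Gamma')}=s+o(1).$$
Since $|sn_i-t^i|\le s$, inequality (\ref{margin}) yields $\EE Z^\alpha(\Gamma')\le\Phi(w)$ for all small $\alpha$.

Let $\pi$ repeat $\Gamma'$ forever, with independent copies if $\Gamma'$ is random. By (\ref{concat}),
$$Z^\alpha(\pi)=\frac{\EE Z^\alpha(\Gamma')}{1-\EE e^{-\alpha\theta(\Gamma')}}.$$
So $\pi$ is feasible in (\ref{prob}) for all small $\alpha$, and by (\ref{main})
$$\limsup_{\alpha\downarrow0}Z_0^\alpha(\pi)\le U+\frac{sS^*+(L+1)\varepsilon}{1-s}.$$
Let $s\downarrow0$ and then $\varepsilon\downarrow0$. This proves (\ref{upper}). For an ordered plan, it proves the same bound for the infimum over periodic pure strategies, and hence for $val_p(\alpha)$.

\textit{Step 3: the lower bounds.} Let $U_*:=\liminf_{\alpha\downarrow0}(val_r(\alpha)-v/\alpha)$. By Lemma \ref{l6} and (\ref{upper}), $U_*<\infty$. Every feasible strategy with finite costs satisfies
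\begin{equation}\label{weak}
Z_0^\alpha(\pi)\ge\widehat{Z^\alpha(\pi)}\ge-K_2\quad\mbox{on }\bG,
\end{equation}
so $U_*$ is finite. Choose a sequence $\alpha\downarrow0$ and feasible strategies $\pi^\alpha$ with $Z_0^\alpha(\pi^\alpha)\to U_*$. By Proposition \ref{p1}(a),
$$\cV^\alpha(\pi^\alpha)=\sum_{i=1}^{J+2}p_i^\alpha\,\cV^\alpha(\pi^{\alpha,i})$$
for some probability vectors $p^\alpha$ and pure strategies $\pi^{\alpha,i}$ with finite costs. We may assume that $p_i^\alpha\to p_i$.

All the vectors $\cV^\alpha(\pi^{\alpha,i})$ are non-negative, and all the functions $\widehat{Z^\alpha(\pi^{\alpha,i})}$ are at least $-K_2$. Hence, for each $i$ with $p_i>0$, the sequences $\alpha\cV^\alpha(\pi^{\alpha,i})$ and $\widehat{Z^\alpha(\pi^{\alpha,i})}$ are bounded. Along a subsequence they converge to some $w^i$ and $\zeta^i$. The same lower bounds allow us to discard the indices with $p_i=0$. By feasibility and (\ref{weak}),
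$$\sum_{i:\,p_i>0}p_iw^i\le\bar d,\qquad\sum_{i:\,p_i>0}p_i\zeta^i\le U_*.$$
Lemma \ref{l5} gives an ordered list for each of these $i$. Multiply its weights by $p_i$ and join the lists. The result is a plan with a value at most $U_*$. Together with (\ref{upper}), this shows that $val_r(\alpha)-v/\alpha\to U_r$, and that the infimum $U_r$ is attained.

The same argument applies to $val_p$. Now the $\pi^\alpha$ are themselves pure, so there is only one list, and the plan is ordered. This proves (b) and (c), and the attainment in (a).

\textit{Step 4: the number of turnpikes.} In any plan, the points $(\mu_k(z),\beta_k)$ belong to the space $\{w\in\RR^{J+1}:\widehat w=0\mbox{ on }\bG\}\times\bF$. This space has dimension $J+1$, because $w\mapsto\widehat w$ maps $\RR^{J+1}$ onto $\bF$. Apply Proposition \ref{p1}(a) with the direction $(0,1)$, where $1\in\bF$ is the constant function. We obtain new weights, at most $J+1$ of them positive, which leave $\sum_k\gamma_k\mu_k(z)$ unchanged and do not increase $\sum_k\gamma_k\beta_k$. By transitivity, an ordered list remains ordered when some turnpikes are removed. This completes the proof of (a). \hfill$\Box$
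\bigskip

\par\noindent\textit{Proof of Theorem \ref{t2}.} Now $\bF=\RR$, the function $h$ is continuous, and
$$(y,S)\preceq(y',S')\quad\mbox{if and only if}\quad S'-S\ge h(y,y').$$
Closed paths have $r\ge0$, so $h(y,y')+h(y',y)\ge0$. If this sum is zero, the triangle inequality gives
\begin{equation}\label{static}
h(y,y')=h(x_0,y')-h(x_0,y).
\end{equation}

We claim that the turnpikes are exactly the pairs $(\mu,h(x_0,\cdot)+\eta)$, where $\mu$ is static and $\eta\ge0$ is a constant. Let $(\mu,u)$ be a turnpike. Then $\mu(r)=0$ by (\ref{calib}). For $y,y'\in\bY_\mu$ we have $u(y')-u(y)\ge h(y,y')$ and $u(y)-u(y')\ge h(y',y)$. Adding them shows that both are equalities and that $\mu$ is static. By (\ref{static}), $u-h(x_0,\cdot)$ is constant on $\bY_\mu$. The constant is non-negative because $(x_0,0)\preceq\Sigma$.

Conversely, let $\mu$ be static and $\eta\ge0$. The continuous non-negative function $r(e)+h(x_0,e^-)-h(x_0,e^+)$ has zero $\mu$-integral, which gives (\ref{calib}). The relation $\Sigma\preceq\Sigma$ follows from (\ref{static}), and $(x_0,0)\preceq\Sigma$ follows from $\eta\ge0$. The claim is proved.

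Such a turnpike has the bias $b(\mu)+\eta$. A list of them is ordered if and only if $\eta_k-\eta_{k-1}\ge D(\mu_{k-1},\mu_k)$ for $k\ge2$. For given $\mu_k$ and $\gamma_k$, the best plan therefore has $\eta_k=0$, and the best ordered plan has $\eta_k=\sum_{i=2}^kD(\mu_{i-1},\mu_i)$. Now (\ref{star}) and (\ref{tour}) follow from Theorem \ref{t1}(a).

For a minimizer in (\ref{star}), the circulation $\mu=\sum_k\gamma_k\mu_k$ satisfies $\mu(c)\le\bar d$ and $b(\mu)=U_r$. By Lemma \ref{l6}, no circulation with $\mu(c)\le\bar d$ has a smaller $b(\mu)$. \hfill$\Box$
\bigskip

\par\noindent\textit{Proof of Corollary \ref{c1}.} (a) If such a minimizer exists, then $U_p\le U_r$ by (\ref{tour}). Conversely, let $U_p=U_r$ and take a minimizer in (\ref{tour}). Its weights are positive, its detours are non-negative, and $\sum_k\gamma_kb(\mu_k)\ge U_r$. So it is a minimizer in (\ref{star}), and all its detours vanish.

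(b) Number a minimizer in (\ref{star}) so that $\gamma_1\ge\dots\ge\gamma_L$. By Chebyshev's sum inequality, $\sum_k(k-1)\gamma_k\le(L-1)/2\le J/2$. The bound now follows from (\ref{tour}). Equality holds in Example \ref{ex1} with the discrete metric and equal shares.

(c) In any turnpike, $u(x_0)\ge0$, because $(x_0,0)\preceq(x_0,u(x_0))$ and loops have $r\ge0$. By (\ref{calib}), $r=0$ on $\supp\mu$, so $(x_0,0)\preceq(x_0,0)$. Hence replacing every $u_k$ by zero turns a plan into an ordered plan without increasing its value. Thus $U_p=U_r$. \hfill$\Box$

\end{document}
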